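\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sing}{\mathrm{sing}}
\newcommand{\ray}{\mathrm{ray}}
\newcommand{\rand}{\mathrm{rand}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Limits of Whitrow Proportionality\\
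\large Tight Growth Bounds for Eventwise Kelly Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a log-utility bettor who places singles, without borrowing or short selling, on independent multi-outcome events with overround. Long showed that for a fixed number of events with edges of order $\eps$, the optimal stakes on each event are a multiple of its isolated Kelly stakes up to $\OO(\eps^4)$. We determine exactly which stake vectors can be optimal on a given event as the other events vary, and show that in general no choice of multiplier improves the quartic remainder.

We then find the worst-case cost of working event by event. Suppose the isolated Kelly stakes add up to at most $S\ge1$ bankrolls. Their best event-specific rescaling guarantees a fraction $\Theta(1/S)$ of the optimal singles-only growth. If each event instead supplies $d$ portfolios, chosen from its own data and $S$, and these are combined optimally, the best guarantee is $\Theta(S^{-1/(2d)})$. If the portfolios may be drawn at random, the best guarantee in expectation is $\Theta(1/w)$, where $w^{dw}=S$. All constants are absolute. A fraction bounded away from zero therefore takes order $\log S$ portfolios per event. When the number of events is unrestricted, the obstruction persists for arbitrarily small edges.
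\end{abstract}

\section{Introduction}
On one event with probabilities $p_i$ and state prices $\pi_i$, the Kelly bettor keeps an amount $c^*$ in cash and stakes $(p_i-c^*\pi_i)_+$ on outcome $i$ \cite{Kelly1956,LongSingle2026}. With several independent events and multiplicatively priced parlays, these isolated solutions determine the joint one \cite{Grant2008,LongParlay2026}. With singles only, they still determine which outcomes are backed \cite{LongUtility2026}, and Whitrow \cite{Whitrow2007} observed numerically that the simultaneous stakes can be nearly proportional to the isolated ones. Long \cite{LongParlay2026} explained the observation. For a fixed number of events, a fixed active support and edges of order $\eps$, he proved that the stakes on event $j$ satisfy
\begin{equation}
  x_j^{\mathrm{sim}}=(1-\Lambda_j\eps^2)\,x_j^{\mathrm{ind}}+\OO(\eps^4)
  \label{eq:long}
\end{equation}
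with an explicit scalar $\Lambda_j$. This suggests a procedure: choose a portfolio for each event from that event's data, and let the rest of the market set only its scale. We ask how good such a procedure can be.

We begin with the stakes. The other events distort the isolated payoff vector through a rational function of a specific form, and every function of that form is produced by a suitable companion event. It follows that two active outcomes with different edge ratios are shrunk by different factors whenever another event is worth betting on. A local expansion shows that the remainder in \eqref{eq:long} cannot in general be reduced by changing the scalar.

Our main result concerns growth. Let the isolated Kelly stakes total at most $S\ge1$. Allow each event to supply $d$ portfolios, which we call funds, and let the bettor combine all the funds with full knowledge of the market. Up to absolute constants, the fraction of the optimal singles-only growth that can be guaranteed is
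\[
  \underbrace{\;S^{-1}\;}_{\text{isolated Kelly portfolios}},
  \qquad
  \underbrace{\;S^{-1/(2d)}\;}_{\text{best $d$ funds}},
  \qquad
  \underbrace{\;w^{-1},\ \text{where } w^{dw}=S\;}_{\text{best $d$ random funds}}.
\]
Thus the isolated Kelly portfolio is far from the best single fund. Raising its threshold improves the guarantee from order $1/S$ to order $1/\sqrt S$, and no deterministic choice gives a better order. The negative results for general funds use events that satisfy the standing low-edge assumptions of \cite{LongParlay2026}. They fall outside \eqref{eq:long} because the number of events grows like $1/\eps$.

Several earlier works are close in subject. Tepelyan and Lam \cite{Tepelyan2026} give computable bounds and empirical scaling laws for the growth retained by a subset of many binary bets. A binary event has at most one active outcome, so the choice of direction studied here does not arise in their setting. That independent background risk can flatten and bend the demand for state claims is known from Franke, Stapleton and Subrahmanyam \cite{FSS1998,FSS2004}; see also Eeckhoudt and Gollier \cite{EG2001} on substitution between independent risks. Section~\ref{sec:range} adds the exact range of this effect in the betting model. The two-stage procedure is a form of decentralized investment management \cite{Sharpe1981,BBK2008}. It differs from classical fund separation \cite{CassStiglitz1970} in that the investor is fixed and the other investment opportunities vary. We know of no earlier matching worst-case bounds for it.

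\section{Threshold funds and the singles-only problem}
An \emph{event} has finitely many outcomes $i$, probabilities $p_i>0$ summing to $1$, and prices $\pi_i>0$. Throughout we assume overround, $\sum_i\pi_i>1$. Let $I$ be the realized outcome, and write $r_i=p_i/\pi_i$ and $r=r_I$. We describe bets by payoff vectors $y\ge0$, so that the stake on outcome $i$ is $\pi_iy_i$.

For $\tau>0$, the \emph{threshold fund} at $\tau$ is the vector $y_i=(r_i-\tau)_+$. Its cost is
\begin{equation}
  \sum_i(p_i-\tau\pi_i)_+=1-\tau M(\tau),
  \qquad
  M(\tau):=\E\!\left[\frac1{\max(r,\tau)}\right].
  \label{eq:cost}
\end{equation}
The function $M$ equals $\sum_i\pi_i$ for $\tau\le\min_ir_i$, and then decreases strictly and continuously to $0$. Hence there is a unique $c^*$ with $M(c^*)=1$, and $\min_ir_i<c^*\le1$. The isolated Kelly bet is the threshold fund at $c^*$ \cite{LongSingle2026}, as one can also read off from Proposition~\ref{prop:kkt} below. Its payoff, cost and terminal wealth are
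\[
  y_i^*=(r_i-c^*)_+,\qquad b^*=1-c^*,\qquad F^*=\max(r,c^*).
\]
An outcome is \emph{active} if $y_i^*>0$.

A \emph{market} is a finite list of independent events $j=1,\dots,m$. Its \emph{exposure} is $\sum_jb_j^*$. A feasible portfolio consists of cash $c\ge0$ and payoff vectors $y_j\ge0$ with $c+\sum_{j,i}\pi_{ji}y_{ji}=1$. Put
\[
  W=c+\sum_{j=1}^m y_{j,I_j},
  \qquad
  V_\sing=\max\E[\log W].
\]

\begin{proposition}[Optimality conditions]
\label{prop:kkt}
The optimal portfolio is unique and has $c>0$. A feasible portfolio with $c>0$ is optimal if and only if
\begin{equation}
  \E[1/W]=1,
  \qquad
  r_{ji}\,\E[1/W\mid I_j=i]\le1
  \quad\text{for all $j,i$, with equality when }y_{ji}>0.
  \label{eq:kkt}
\end{equation}
\end{proposition}

\begin{proof}
An optimum exists by compactness and upper semicontinuity, and its wealth $W$ is positive and unique by strict concavity. If $\min_iy_{ji}=t>0$, subtracting $t$ from every coordinate of $y_j$ releases $t\sum_i\pi_{ji}>t$ in cash and increases $W$. So $\min_iy_{ji}=0$ for every $j$. Then $c=\min W>0$, and $W$ determines the portfolio. The KKT conditions are \eqref{eq:kkt} with a common multiplier on the right-hand sides. Weighting them by the cash and the stakes and summing shows that the multiplier is $\E[W/W]=1$.
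\end{proof}

\section{The exact range of the shrinkage}
\label{sec:range}
Fix one event and let the rest of the market vary. Conditioning on the fixed event, as in \cite{LongUtility2026}, reduces \eqref{eq:kkt} to a statement about one function of one variable.

\begin{theorem}[Attainable payoff vectors]
\label{thm:range}
Let an event have isolated Kelly payoff $y^*$. A vector $y\ge0$ is the optimal payoff on this event in some market if and only if there are an integer $A\ge0$ and positive numbers $v_1,\dots,v_A,t_1,\dots,t_A$ such that
\begin{equation}
  y_i^*=y_i+\sum_{a=1}^A\frac{v_ay_i}{y_i+t_a}
  \qquad\text{for every outcome }i.
  \label{eq:range}
\end{equation}
Each such vector occurs in a market with at most two events. In a market where some other event has $b_j^*>0$, the representation holds with $A\ge1$.
\end{theorem}

\begin{proof}
At the optimum write $W=R+y_I$, where $R$ is independent of $I$. Let $R$ take the values $0<R_0<\dots<R_A$ with probabilities $\omega_a>0$, and define $H$ by
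\begin{equation}
  \frac1{H(z)}=\E\!\left[\frac1{R+z}\right]=\sum_{a=0}^A\frac{\omega_a}{R_a+z}.
  \label{eq:H}
\end{equation}
Since $H$ is strictly increasing on $[0,\infty)$, the conditions \eqref{eq:kkt} give $H(y_i)=\max(r_i,H(0))$. Consequently $M(H(0))=\E[1/W]=1$, and
\begin{equation}
  H(0)=c^*,\qquad y_i^*=H(y_i)-H(0).
  \label{eq:Hy}
\end{equation}
The rational function \eqref{eq:H} has a numerator of degree $A$. Its derivative is negative on the real line away from its poles, so it has one simple zero $-t_a$ in each interval $(-R_a,-R_{a-1})$, and no others. Thus the poles of $H$ are simple, negative, and have negative residues, which we write as $-v_at_a$. Also $H(z)=z+\OO(1)$ at infinity. Partial fractions give
\begin{equation}
  H(z)=c^*+z+\sum_{a=1}^A\frac{v_az}{z+t_a},
  \label{eq:H2}
\end{equation}
and \eqref{eq:range} follows. In particular $y$ and $y^*$ have the same support. Applying this to another event with $b_j^*>0$ shows that its optimal payoff has both zero and positive entries. In that case $R$ is nonconstant and $A\ge1$.

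Conversely, assume \eqref{eq:range}. If $A=0$, take the event alone. Otherwise merge terms so that the $t_a$ are distinct, and define $H$ by \eqref{eq:H2}. Its poles cut the real line into $A+1$ intervals, on each of which $H$ runs from $-\infty$ to $+\infty$ with positive derivative. Its numerator has degree $A+1$, and $H>0$ on $[0,\infty)$. So all its zeros are simple and negative, and $1/H$ has the form \eqref{eq:H} with $0<R_0<\dots<R_A$ and $\omega_a>0$. The behavior at infinity gives $\sum_a\omega_a=1$.

Take a companion event with outcomes $0,\dots,A$, probabilities $\omega_a$, and prices
\[
  \pi_0'=1,\qquad
  \pi_a'=\omega_a\,\E\!\left[\frac1{R_a+y_I}\right]\quad(a\ge1).
\]
It has overround. Hold cash $R_0$, the payoff $y$ on the given event, and the payoff $R_a-R_0$ on outcome $a$ of the companion. By \eqref{eq:range}, $H(y_i)=\max(r_i,c^*)$. This gives \eqref{eq:kkt} for the given event, together with $\E[1/W]=M(c^*)=1$. For the companion, equality holds at $a\ge1$ by the choice of prices, and at $a=0$ we have $\omega_0\E[1/(R_0+y_I)]\le\E[1/W]=1$. Finally, the equalities in \eqref{eq:kkt} show that the portfolio costs $\E[W/W]=1$. It is therefore feasible and optimal.
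\end{proof}

\begin{remark}
The passage between \eqref{eq:H} and \eqref{eq:H2} is the rational case of the classical reciprocity between Stieltjes functions and complete Bernstein functions \cite{SSV2012}. The equality of supports is due to Long \cite{LongUtility2026}.
\end{remark}

For an active outcome, define the shrinkage factor $\theta_i=y_i/y_i^*$, where $y$ is the simultaneous optimum.

\begin{corollary}[Failure of exact proportionality]
\label{cor:never}
If some other event has a positive Kelly stake, then $0<\theta_i<1$ for each active outcome, and $\theta_i$ is strictly increasing in $r_i$. In that case $y$ is a multiple of $y^*$ only when all active edge ratios coincide.
\end{corollary}

\begin{proof}
By \eqref{eq:range}, $y_i$ is strictly increasing in $y_i^*=r_i-c^*$, and $1/\theta_i=1+\sum_av_a/(y_i+t_a)$ with $A\ge1$.
\end{proof}

\begin{proposition}[Sharpness of the quartic remainder]
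\label{prop:quartic}
Consider a family of markets with $m$ fixed and $\max_{j,i}y_{ji}^*=\OO(\eps)$. Put $\sigma_j^2=\sum_{l\ne j}\Var F_l^*$. For active outcomes $i,i'$ of event $j$,
\begin{equation}
  \theta_{ji}-\theta_{ji'}=(r_{ji}-r_{ji'})\bigl(\sigma_j^2+\OO(\eps^3)\bigr).
  \label{eq:tilt}
\end{equation}
If, for some such pair, $y_{ji}^*$, $y_{ji'}^*$, $|r_{ji}-r_{ji'}|$ and $\sigma_j$ all have exact order $\eps$, then $\min_\theta\|y_j-\theta y_j^*\|_\infty$ has exact order $\eps^4$.
\end{proposition}

\begin{proof}
The active prices of any event sum to at most $M(c^*)=1$, and $0\le y\le y^*$. Hence the background wealth of each event is $R=1+\OO(\eps)$ uniformly. For $0\le z=\OO(\eps)$, let $X=1/(R+z)$ and let $X'$ be an independent copy. Differentiating \eqref{eq:H} gives
\[
  H'(z)=\frac{\E X^2}{(\E X)^2}=1+\OO(\eps^2),
  \qquad
  H''(z)=-\frac{\E[XX'(X-X')^2]}{(\E X)^3}=-2\Var R+\OO(\eps^3).
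\]
The first identity and \eqref{eq:Hy} give $y=y^*+\OO(\eps^3)$ on every event. For event $j$, whose index we now drop, it follows that $\Var R=\sigma^2+\OO(\eps^4)$. They also give $\theta_i=1+\OO(\eps^2)$ and $y_i-y_{i'}=(r_i-r_{i'})(1+\OO(\eps^2))$. By the mean-value theorem for second divided differences,
\[
  \frac1{\theta_i}-\frac1{\theta_{i'}}
  =\frac{H(y_i)-H(0)}{y_i}-\frac{H(y_{i'})-H(0)}{y_{i'}}
  =\tfrac12(y_i-y_{i'})H''(\xi)
\]
for some $0\le\xi=\OO(\eps)$. This proves \eqref{eq:tilt}. All shrinkage factors on the event thus differ by $\OO(\eps^3)$, which gives the upper bound in the last claim. Under its hypotheses $|\theta_i-\theta_{i'}|$ has exact order $\eps^3$. Any $\theta$ misses one of these two factors by at least half their difference, which gives the lower bound.
\end{proof}

Two copies of the event constructed in Section~\ref{sec:lower} satisfy these hypotheses, with prices bounded away from zero. For that family, no scalar in \eqref{eq:long} leaves a remainder $o(\eps^4)$.

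\section{Eventwise rules and their growth guarantees}
\label{sec:rules}
A \emph{$d$-fund rule} assigns to each event a linear subspace of its payoff space, of dimension at most $d$, depending only on the probabilities and prices of that event. The value $V$ of the rule in a market is the maximum of $\E[\log W]$ over feasible portfolios in which each $y_j$ lies in its assigned subspace. The coefficients of the funds may thus depend on the entire market. They may have either sign, provided the resulting stakes are nonnegative.

A \emph{randomized} rule assigns to each event a probability distribution on such subspaces. These are drawn independently, the bettor optimizes after seeing the draws, and the value is averaged over the draws.

The \emph{guarantee} of a rule at $S$ is the infimum of $V/V_\sing$ over markets with exposure at most $S$ and $V_\sing>0$. Let $\rho_\ray(S)$ be the guarantee of the rule that assigns the span of $y^*$. This rule is the best event-specific rescaling of the isolated Kelly stakes. Let $\rho_d(S)$ and $\rho_d^\rand(S)$ be the suprema of the guarantees of deterministic and randomized $d$-fund rules. In particular, the rule may be tailored to $S$.

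\begin{theorem}[Worst-case growth of eventwise rules]
\label{thm:main}
Let $S\ge1$, let $d\ge1$ be an integer, and let $w\ge1$ solve $w^{dw}=S$. Then
\begin{alignat}{2}
  \frac1{8S}&\le\ \rho_\ray(S)&&\le\frac2S,
  \label{eq:main-ray}\\
  \frac1{16}\,S^{-1/(2d)}&\le\ \rho_d(S)&&\le1650\,S^{-1/(2d)},
  \label{eq:main-det}\\
  \frac1{56w}&\le\ \rho_d^\rand(S)&&\le\frac{1900}{w}.
  \label{eq:main-rand}
\end{alignat}
The upper bounds remain valid if all edges $r_{ji}-1$ are required to be at most any prescribed positive number.
\end{theorem}

For one fund and large $S$, the three rates are $1/S$, $1/\sqrt S$ and $\log\log S/\log S$. With or without randomization, the best guarantee stays bounded away from zero as $S\to\infty$ exactly when $d$ is at least of order $\log S$. We have not optimized the constants. This section proves the left-hand inequalities, and Section~\ref{sec:lower} proves the rest.

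We first attach a concave function to each event. For $\lambda\ge0$, let $\tau\ge c^*$ solve $M(\tau)=e^{-\lambda}$, and let $\beta(\lambda)$ be the cost of the threshold fund at $\tau$. The function $\beta$ is continuous and nonincreasing, starts at $b^*$, and is eventually zero. Each $x\in[0,b^*]$ is the cost of exactly one threshold fund. Set
\[
  K^\lambda=e^{-\lambda}(r-\tau)_+,
  \qquad
  F^\lambda=e^{-\lambda}\max(r,\tau),
  \qquad
  g(\lambda)=\E[\log F^\lambda].
\]
By \eqref{eq:cost},
\begin{equation}
  F^\lambda=1-\beta(\lambda)+K^\lambda,
  \qquad
  \E[1/F^\lambda]=1,
  \qquad
  \E[K^\lambda/F^\lambda]=\beta(\lambda).
  \label{eq:Flambda}
\end{equation}
Except at the finitely many points $\tau=r_i$,
\[
  \frac{d\lambda}{d\tau}=\frac{\PP(r<\tau)}{\tau^2M(\tau)}>0,
  \qquad
  \frac{d}{d\tau}\E[\log\max(r,\tau)]=\frac{\PP(r<\tau)}{\tau},
\]
so $g'(\lambda)=\tau M(\tau)-1=-\beta(\lambda)$. Since $F^\lambda=1$ for large $\lambda$, we get $g(\lambda)=\int_\lambda^\infty\beta(t)\,dt\ge0$. Define
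\begin{equation}
  \Gamma(x)=\int_0^\infty\min\bigl(x,\beta(t)\bigr)\,dt,
  \qquad\text{so that}\qquad
  \Gamma(\beta(\lambda))=\lambda\beta(\lambda)+g(\lambda).
  \label{eq:Gamma}
\end{equation}
The function $\Gamma$ is nondecreasing and concave, with $\Gamma(0)=0$. The first of the next two estimates is a Lagrangian bound for the budget constraint.

\begin{proposition}[Upper estimate for the optimum]
\label{prop:dual}
In every market there are $x_j\in[0,b_j^*]$ with $\sum_jx_j\le1$ and $V_\sing\le\sum_j\Gamma_j(x_j)$.
\end{proposition}

\begin{proof}
If the exposure is at most $1$, take $\lambda=0$. Otherwise choose $\lambda$ with $\sum_j\beta_j(\lambda)=1$. Put $x_j=\beta_j(\lambda)$ and $G=e^\lambda\prod_jF_j^\lambda$. Independence and \eqref{eq:Flambda} give
\[
  \E[1/G]=e^{-\lambda}\le1,
  \qquad
  \E[\1_{\{I_j=i\}}/G]=\frac{p_{ji}}{\max(r_{ji},\tau_j)}\le\pi_{ji}.
\]
Thus $\E[W/G]\le1$ for every feasible portfolio. By Jensen's inequality, $\E[\log W]\le\E[\log G]=\lambda+\sum_jg_j(\lambda)$. In both cases $\lambda=\lambda\sum_jx_j$, so \eqref{eq:Gamma} gives the claim.
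\end{proof}

\begin{proposition}[Growth from prescribed threshold funds]
\label{prop:primal}
On each event $j$, fix the threshold fund of cost $x_j\in[0,b_j^*]$. Let $V$ be the optimal growth from cash and nonnegative multiples of these funds. Then $V\ge\max_j\Gamma_j(x_j)$, and for every $\theta\in[0,1]^m$,
\begin{equation}
  \sum_j\theta_j\Gamma_j(x_j)\le4\max\Bigl(1,\,2\sum_j\theta_jx_j\Bigr)V.
  \label{eq:primal}
\end{equation}
\end{proposition}

\begin{proof}
Choose $\lambda_j$ with $\beta_j(\lambda_j)=x_j$, and write $K_j,F_j,g_j$ for the corresponding quantities. Hold $a$ units of each fund in a set $J$, leaving cash $c=1-a\sum_{j\in J}x_j>0$. The wealth is $W=c+a\sum_{j\in J}e^{\lambda_j}K_j$. For $J'\subseteq J$ put
\[
  B_{J'}=1+a\sum_{j\in J'}(F_j-1),
\]
so that $B_J=c+a\sum_{j\in J}K_j$. Concavity of the logarithm, with weights $c/B_J$ and $aK_j/B_J$, gives
\begin{equation}
  \log W\ge\log B_J+\sum_{j\in J}\lambda_j\frac{aK_j}{B_J}.
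  \label{eq:jensen}
\end{equation}
For $J=\{j\}$ and $a=1$, taking expectations gives $V\ge g_j+\lambda_jx_j=\Gamma_j(x_j)$.

Now suppose $\sum_{j\in J}x_j\le1/2$, and take $a=2/3$. Since $F_j\ge1-x_j$, we have $B_{J'}\ge a$ for every $J'\subseteq J$. For $j\in J\setminus J'$, the variable $t=a/B_{J'}$ lies in $(0,1]$ and is independent of event $j$. Moreover
\begin{equation}
  F_j^{\,t}\le\frac{B_{J'\cup\{j\}}}{B_{J'}}=1-t+tF_j\le\max(1,F_j)\le\frac{F_j}{1-x_j},
  \label{eq:step}
\end{equation}
where $F_j^{\,t}$ denotes a power. The upper bound and $\E[1/F_j]=1$ give, by induction,
\[
  \E[1/B_{J'}]\ge\prod_{l\in J'}(1-x_l)\ge\tfrac12.
\]
The lower bound in \eqref{eq:step} shows that adding $j$ to $J'$ increases $\E[\log B_{J'}]$ by at least $\E[t]g_j\ge g_j/3$. Using the upper bound again, with $J'=J\setminus\{j\}$,
\[
  \E\!\left[\frac{aK_j}{B_J}\right]
  \ge a(1-x_j)\,\E\!\left[\frac1{B_{J'}}\right]\E\!\left[\frac{K_j}{F_j}\right]
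  \ge ax_j\prod_{l\in J}(1-x_l)\ge\frac{x_j}3.
\]
Therefore \eqref{eq:jensen} yields $3V\ge\sum_{j\in J}\Gamma_j(x_j)$.

We finish with the usual knapsack rounding. Each vertex of the polytope $\{\theta\in[0,1]^m:\sum_j\theta_jx_j\le1/2\}$ has at most one fractional coordinate. The coordinates equal to $1$ contribute at most $3V$ to $\sum_j\theta_j\Gamma_j(x_j)$, and the fractional one at most $V$. So the sum is at most $4V$ on this polytope. A general $\theta$ lies in the polytope after division by $\max(1,2\sum_j\theta_jx_j)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dual} and monotonicity, $V_\sing\le\sum_j\Gamma_j(b_j^*)$. Applying \eqref{eq:primal} with costs $b_j^*$ and $\theta_j=1/S$ gives $\rho_\ray(S)\ge1/(8S)$.

For the other two bounds we may ignore events with $b_j^*=0$, for which $\Gamma_j=0$. Replace the numbers $x_j$ of Proposition~\ref{prop:dual} by $z_j=\max(x_j,b_j^*/S)$. Then
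\[
  b_j^*/S\le z_j\le b_j^*,
  \qquad
  \sum_jz_j\le2,
  \qquad
  V_\sing\le\sum_j\Gamma_j(z_j).
\]

For the deterministic rule put $Q=S^{1/(2d)}$. Assign to each event the span of its threshold funds of costs
\[
  b^*Q^{-1},\ b^*Q^{-3},\ \dots,\ b^*Q^{-(2d-1)}.
\]
On event $j$, one of these costs, say $x_j'$, is within a factor $Q$ of $z_j$. Put $\theta_j=\min(1,z_j/x_j')$. Then $\theta_j\Gamma_j(x_j')\ge\Gamma_j(z_j)/Q$, by concavity if $x_j'\le z_j$ and by monotonicity otherwise. Since $\sum_j\theta_jx_j'\le2$, inequality \eqref{eq:primal} gives $V_\sing/Q\le16V$.

For the randomized rule put $N=\lceil dw\rceil$ and $f=d/N$, so that $1/(2w)\le f\le1/w$. Choose $d$ of the indices $l=0,\dots,N-1$ uniformly without replacement, and take the threshold funds of costs $b^*S^{-l/N}$. As $S^{1/N}\le w$, each event has an index whose cost $x_j'$ lies in $[z_j,wz_j]$. Let $\xi_j$ indicate that this index is drawn, and put $X=\sum_j\xi_jx_j'$. Then $\E X\le2$, and independence gives $\E[X\mid\xi_j=1]\le3$. Apply \eqref{eq:primal} to the funds of costs $\xi_jx_j'$ with all $\theta_j=1$. By Jensen's inequality, the expected value of the rule is at least
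\[
  \sum_j\Gamma_j(z_j)\,\E\!\left[\frac{\xi_j}{4(1+2X)}\right]
  \ge\frac f{28}\sum_j\Gamma_j(z_j)\ge\frac{V_\sing}{56w}.
  \qedhere
\]
\end{proof}

\section{Can any eventwise rule do better?}
\label{sec:lower}
The isolated Kelly portfolio can fail because it spends most of its stake on a position that adds almost nothing to growth.

\begin{proposition}[A bad market for the Kelly ray]
\label{prop:ray}
Let $m$ be an integer and $0<S<m$. There is a family of markets of $m$ identical three-outcome events, with exposure $S$ and largest edge tending to $0$, along which the value $V$ of the best event-specific rescaling satisfies $\limsup V/V_\sing\le2/S$.
\end{proposition}

\begin{proof}
Put $c=1-S/m$. For small $\eta>0$, take outcomes $+,-,0$ with
\[
  p_\pm=\tfrac12(1-c\eta^3)(1\pm\eta),\quad p_0=c\eta^3,
  \qquad
  \pi_\pm=\tfrac12(1-\eta^3),\quad \pi_0=2\eta^3.
\]
Then $r_\pm=1\pm\eta+\OO(\eta^3)>c>r_0$ and $M(c)=1$. So $c^*=c$, the exposure is $S$, and $\E F^*=1+\eta^2+\OO(\eta^3)$. A rescaled portfolio has wealth $W=1+\sum_j\theta_j(F_j^*-1)$, with $\theta_j\ge0$ and $\sum_j\theta_j\le m/S$. Its growth is at most $\E W-1\le m\eta^2/S+\OO(\eta^3)$.

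On the other hand, a unit stake on $+$ has a bounded excess return with mean $\eta+\OO(\eta^3)$ and second moment $1+\OO(\eta)$. Staking $\eta$ on $+$ in every event gives growth $m\eta^2/2+\OO(\eta^3)$. Let $\eta\to0$.
\end{proof}

To defeat every rule, we construct one event that calls for linearly independent bets according to how many copies of it the market contains. Fix an integer $D\ge1$ and real numbers $Q\ge2$ and $0<\eps\le1/4$. The \emph{ladder event} has outcomes $\star,0,1,\dots,D$. Set
\[
  p_\star=\tfrac12,\qquad p_l=p_0Q^{3l},\qquad u_l=\eps Q^{-2l},\qquad e_l=p_lu_l
  \qquad(0\le l\le D),
\]
with $p_0$ chosen so that $\sum_lp_l=1/2$. The indices $k,l$ always range over $0,\dots,D$. Define a probability vector $q$ and the prices by
\[
  q_l=p_l+e_l,\quad q_\star=\tfrac12-\sum_le_l,
  \qquad
  \pi_0=2p_0,\quad \pi_i=q_i\ \ (i\ne0).
\]
There is overround because $\pi_0>q_0$. Since $\sum_le_l\le\eps/2$, we have $\pi_\star\ge3/8$ and
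\[
  1<r_\star\le\frac1{1-\eps}\le\frac43,
  \qquad
  r_l=\frac1{1+u_l}\ \ (l\ge1),
  \qquad
  r_0=\frac12.
\]
Thus $M(1/(1+\eps))=\sum_iq_i=1$. It follows that $c^*=1/(1+\eps)$, that $b^*<\eps$, and that every outcome except $0$ is active. Finally, $e_l$ is proportional to $Q^l$ and $e_lu_l$ to $Q^{-l}$, so
\begin{equation}
  \sum_{l<k}e_l\le\frac{2e_k}Q,
  \qquad
  \sum_{l>k}e_lu_l\le\frac{2e_ku_k}Q.
  \label{eq:tails}
\end{equation}

The \emph{market of level $k$} consists of $n_k=\lfloor1/u_k\rfloor$ independent copies of the ladder event. Its exposure is at most $\eps/u_k=Q^{2k}$.

\begin{proposition}[Available growth]
\label{prop:available}
In the market of level $k$, $V_\sing\ge e_k/7$.
\end{proposition}

\begin{proof}
On every event buy the payoff $u_k/2$ on $\star$ and on each outcome $l>k$, and nothing else. The total cost is at most $1/2$, so $X=W-1\ge-1/2$. Put $\nu=n_ku_k\in[4/5,1]$ and $\mu=\sum_{l\le k}e_l\in[e_k,1/8]$. Since $\sum_{l\le k}p_l\le8p_k/7$,
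\[
  \E X=\frac{\nu\mu}2,
  \qquad
  \Var X\le\frac{n_ku_k^2}4\sum_{l\le k}p_l\le\frac{2\nu\mu}7,
  \qquad
  (\E X)^2\le\frac{\nu\mu}{32}.
\]
Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain $\E[\log W]\ge41\nu\mu/224\ge e_k/7$.
\end{proof}

For a payoff vector $y\ge0$ on the ladder event, write $\delta_l=y_\star-y_l$ and $\delta_l^+=\max(\delta_l,0)$, and define
\[
  T(y)=\sum_le_l\delta_l,
  \qquad
  \Psi(y)=T(y)-\frac1{32}\sum_lp_l(\delta_l^+)^2.
\]

\begin{proposition}[A separable bound on growth]
\label{prop:separable}
In a market of any number of copies of the ladder event, every feasible portfolio satisfies
\[
  \sum_jy_{j\star}\le\frac83,
  \qquad
  \E[\log W]\le\sum_j\Psi(y_j).
\]
\end{proposition}

\begin{proof}
The first claim follows from the budget and $\pi_\star\ge3/8$. Also $\E W\le4/3$, since no edge ratio exceeds $4/3$. From $\log W\le2(\sqrt W-1)=W-1-(\sqrt W-1)^2$ we get
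\[
  \E[\log W]\le\E W-1-\Var\sqrt W.
\]
Because $\pi\ge q$ coordinatewise,
\[
  \E W-1=\sum_{j,i}(p_i-\pi_i)y_{ji}\le\sum_{j,i}(p_i-q_i)y_{ji}=\sum_jT(y_j).
\]
Centered functions of different events are orthogonal, so Bessel's inequality gives
\[
  \Var\sqrt W\ge\sum_j\Var\E[\sqrt W\mid I_j].
\]
Fix $j$, write $W=R+y_{j,I_j}$, and let $h(z)=\E\sqrt{R+z}$. For $0\le z<z'\le8/3$, Jensen's inequality and $\E R\le4/3$ give
\[
  \frac{h(z')-h(z)}{z'-z}\ge\E\!\left[\frac1{2\sqrt{R+z'}}\right]\ge\frac1{2\sqrt{\E R+z'}}\ge\frac14.
\]
Now $\E[\sqrt W\mid I_j]=h(y_{j,I_j})$. Write its variance as a sum over unordered pairs of outcomes, and keep only the pairs containing $\star$:
\[
  \Var h(y_{j,I_j})\ge\sum_lp_\star p_l\bigl(h(y_{j\star})-h(y_{jl})\bigr)^2
  \ge\frac1{32}\sum_lp_l(\delta_{jl}^+)^2.
  \qedhere
\]
\end{proof}

Say that a subspace \emph{serves level $k$} if it contains a vector $y\ge0$ with
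\begin{equation}
  \Psi(y)>\frac{64}Q\,e_k(u_k+y_\star).
  \label{eq:serve}
\end{equation}

\begin{proposition}[Each level costs a dimension]
\label{prop:dimension}
A subspace of dimension $d$ serves at most $d$ levels. Moreover, for every $y\ge0$ and every $k$,
\begin{equation}
  \Psi(y)\le16e_ku_k+\frac2Q\,e_ky_\star.
  \label{eq:cap}
\end{equation}
\end{proposition}

\begin{proof}
For $l<k$, the $l$th term of $\Psi$ is at most $e_ly_\star$. For $l\ge k$, maximizing a quadratic shows that it is at most $8p_lu_l^2=8e_lu_l$. Summing with \eqref{eq:tails} proves \eqref{eq:cap}.

Now let $y$ satisfy \eqref{eq:serve}. For $l<k$ use $\delta_l^+\le y_\star$, and for $l>k$ use $u_l\delta_l^+\le16u_l^2+(\delta_l^+)^2/64$. By \eqref{eq:tails} and then \eqref{eq:serve},
\[
  \sum_{l\ne k}e_l\delta_l^+
  \le\frac2Q\,e_ky_\star+\frac{32}Q\,e_ku_k+\frac1{64}\sum_lp_l(\delta_l^+)^2
  <\frac{T(y)}2.
\]
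Since $\delta_l=2\delta_l^+-|\delta_l|$, it follows that
\[
  e_k\delta_k=T(y)-2\sum_{l\ne k}e_l\delta_l^++\sum_{l\ne k}e_l|\delta_l|
  >\sum_{l\ne k}e_l|\delta_l|.
\]
Choose such a vector $y^{(k)}$ for each level served. The square matrix $\bigl(e_l\delta_l(y^{(k)})\bigr)$, indexed by the levels served, is strictly diagonally dominant and hence nonsingular. Its rows are the images of the $y^{(k)}$ under one linear map, so the $y^{(k)}$ are linearly independent.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Proposition~\ref{prop:ray} gives the upper bound in \eqref{eq:main-ray}.

Consider the market of level $k$, with a subspace assigned to each event, and suppose that $N_k$ of these subspaces serve level $k$. In Proposition~\ref{prop:separable}, use \eqref{eq:cap} for those events and the negation of \eqref{eq:serve} for the others. Every permitted portfolio then satisfies
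\[
  \E[\log W]\le16e_ku_kN_k+\frac{64}Q\,e_k\Bigl(n_ku_k+\frac83\Bigr).
\]
Since $n_ku_k\le1$, Proposition~\ref{prop:available} gives
\begin{equation}
  \frac V{V_\sing}\le112\,\frac{N_k}{n_k}+\frac{1650}Q.
  \label{eq:ratio}
\end{equation}

For a deterministic rule, take $D=d$ and $Q=S^{1/(2d)}$. We may assume $Q\ge2$, since otherwise the claimed bound exceeds $1$. All $d+1$ markets have exposure at most $S$, and the rule assigns the same subspace to every event in all of them. By Proposition~\ref{prop:dimension}, some level is not served. At that level $N_k=0$, and \eqref{eq:ratio} gives \eqref{eq:main-det}.

For a randomized rule we may likewise assume $w\ge2$. Take $Q=w$ and $D=\lfloor dw/2\rfloor$, so that $Q^{2D}\le S$. The random subspace serves at most $d$ of the $D+1$ levels. Some level $k$ is therefore served with probability at most $d/(D+1)\le2/w$. Then $\E[N_k/n_k]\le2/w$, and averaging \eqref{eq:ratio} gives \eqref{eq:main-rand}.

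These arguments hold for every $\eps\in(0,1/4]$, and the largest edge is at most $\eps/(1-\eps)$. Together with Proposition~\ref{prop:ray}, this proves the last assertion of the theorem.
\end{proof}

\begin{corollary}[Bounds in the number of events]
Over markets with exactly $m$ events, the best event-specific rescaling of the Kelly stakes has a guarantee between $1/m$ and $2/m$. The best guarantee of a deterministic $d$-fund rule, which may depend on $m$, is between $m^{-1/(2d)}/16$ and $3300\,m^{-1/(2d)}$.
\end{corollary}

\begin{proof}
Propositions~\ref{prop:dual} and~\ref{prop:primal} show that the Kelly bet on the best single event has growth at least $V_\sing/m$. The bound $2/m$ follows by letting $S\uparrow m$ in Proposition~\ref{prop:ray}. Exposure is always less than $m$, so \eqref{eq:main-det} gives the lower bound for $d$ funds.

For the upper bound we may assume $(m/4)^{1/(2d)}\ge2$, as the claim is otherwise trivial. Use the construction above with $S=m/4$ and $\eps=1/4$. Then $n_k\le m$ and $S^{-1/(2d)}\le2m^{-1/(2d)}$. Pad the market to $m$ events with events whose edge ratios are all below $1$. By conditional Jensen, replacing bets on these by cash cannot reduce growth, so neither $V$ nor $V_\sing$ changes.
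\end{proof}

\begin{remark}[Relation to the low-edge regime]
Fix $D$ and $Q$ and let $\eps\to0$. The active set of the ladder event is constant. Its active excess returns $\1_{\{I=i\}}/\pi_i-1$ are bounded and have means $a_i\eps+\OO(\eps^2)$. Their second-moment matrix is $\diag(1/p_i)-\1\1^\top+\OO(\eps)$, and the leading term is positive definite because the active probabilities sum to less than $1$. These are the standing assumptions of \cite{LongParlay2026}. Hence small edges and bounded returns alone do not justify eventwise rescaling. One must also control how many events share the bankroll.
\end{remark}

\begin{remark}[What the obstruction needs]
The example for deterministic rules has $d+2$ outcomes per event, and this is the least possible. An event with at most $d+1$ outcomes has at most $d$ active ones, and by \eqref{eq:range} their span always contains the optimal payoff. It also matters that the subspaces do not depend on the other events. If every event is told the single number $\lambda$ from the proof of Proposition~\ref{prop:dual} and supplies the corresponding threshold fund, then \eqref{eq:primal} gives $V\ge V_\sing/8$ at every exposure.
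\end{remark}

\section{A check on two even-money bets}
Identity \eqref{eq:Hy} can be tested on the case solved by Thorp \cite{Thorp2006}. Take two even-money bets with mean returns $\mu_1,\mu_2\in(0,1)$, and give each unbacked side any price above $1/2$. The first event has $c^*=1-\mu_1$ and active edge ratio $1+\mu_1$. If the optimal stakes are $f_1,f_2$, its background wealth is $1-f_1\pm f_2$ with probabilities $(1\pm\mu_2)/2$, so
\[
  H(z)=\frac{(1-f_1+z)^2-f_2^2}{1-f_1+z-\mu_2f_2}.
\]
The equations $H(0)=1-\mu_1$ and $H(2f_1)=1+\mu_1$ read
\[
  (1\pm f_1)^2-f_2^2=(1\pm\mu_1)(1\pm f_1-\mu_2f_2).
\]
Subtracting one from the other gives $f_1=\mu_1(1-\mu_2f_2)$. Combined with the symmetric equation, this yields Thorp's formula
\[
  f_1=\frac{\mu_1(1-\mu_2^2)}{1-\mu_1^2\mu_2^2}.
\]
Each event here has one active outcome, so rescaling is exact. The losses in Theorem~\ref{thm:main} first appear with three outcomes.

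\section{Conclusion}
Independent competing bets shrink a Kelly portfolio unevenly: active outcomes with lower edge ratios lose a larger share of their stake. Theorem~\ref{thm:range} lists every pattern that can result. For a fixed number of low-edge events, the unevenness enters at fourth order, which is where Long's scalar formula ends.

When many events compete for the bankroll, the choice of direction within each event can account for nearly all of the growth. At exposure $S$, rescaled Kelly portfolios guarantee a fraction of order $1/S$, and the best $d$ eventwise funds guarantee order $S^{-1/(2d)}$. Keeping that fraction bounded away from zero takes order $\log S$ funds per event, even with randomization.

\begin{thebibliography}{99}

\bibitem{BBK2008}
J.~H. van Binsbergen, M.~W. Brandt, and R.~S.~J. Koijen,
Optimal decentralized investment management,
\emph{Journal of Finance} \textbf{63} (2008), 1849--1895.

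\bibitem{CassStiglitz1970}
D.~Cass and J.~E. Stiglitz,
The structure of investor preferences and asset returns, and separability in portfolio allocation,
\emph{Journal of Economic Theory} \textbf{2} (1970), 122--160.

\bibitem{EG2001}
L.~Eeckhoudt and C.~Gollier,
Are independent optimal risks substitutes?,
IDEI Working Paper 128, 2001.

\bibitem{FSS1998}
G.~Franke, R.~C. Stapleton, and M.~G. Subrahmanyam,
Who buys and who sells options: the role of options in an economy with background risk,
\emph{Journal of Economic Theory} \textbf{82} (1998), 89--109.

\bibitem{FSS2004}
G.~Franke, R.~C. Stapleton, and M.~G. Subrahmanyam,
Background risk and the demand for state-contingent claims,
\emph{Economic Theory} \textbf{23} (2004), 321--335.

\bibitem{Grant2008}
A.~Grant, D.~Johnstone, and O.~K. Kwon,
Optimal betting strategies for simultaneous games,
\emph{Decision Analysis} \textbf{5} (2008), 10--18.

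\bibitem{Kelly1956}
J.~L. Kelly, Jr.,
A new interpretation of information rate,
\emph{Bell System Technical Journal} \textbf{35} (1956), 917--926.

\bibitem{LongSingle2026}
C.~D. Long,
Single-event multinomial full Kelly via implicit state positions,
arXiv:2603.13581, 2026.

\bibitem{LongUtility2026}
C.~D. Long,
Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets,
arXiv:2603.24064, 2026.

\bibitem{LongParlay2026}
C.~D. Long,
Optimal parlay wagering and Whitrow asymptotics: a state-price and implicit-cash treatment,
arXiv:2603.26620, 2026.

\bibitem{SSV2012}
R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek,
\emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\bibitem{Sharpe1981}
W.~F. Sharpe,
Decentralized investment management,
\emph{Journal of Finance} \textbf{36} (1981), 217--234.

\bibitem{Tepelyan2026}
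R.~Tepelyan and D.~Lam,
Efficient multivariate Kelly optimization reveals sigmoidal scaling laws,
arXiv:2604.24723, 2026.

\bibitem{Thorp2006}
E.~O. Thorp,
The Kelly criterion in blackjack, sports betting, and the stock market,
in \emph{Handbook of Asset and Liability Management}, vol.~1, North-Holland, 2006, 385--428.

\bibitem{Whitrow2007}
C.~Whitrow,
Algorithms for optimal allocation of bets on many simultaneous events,
\emph{Journal of the Royal Statistical Society, Series C} \textbf{56} (2007), 607--623.

\end{thebibliography}

\end{document}
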